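# The Price of Downloads in Learning to Cache Under the Partial-feedback Regime

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider an online cache that faces an arbitrary request sequence, sees only the requests for files it holds, and pays $\lambda$ for every file it downloads. We determine its minimax regret up to logarithmic factors, jointly in the library size $N$, the capacity $C$, the horizon $T$ and the price $\lambda$. With one request per slot, $N\ge 2C$ and $\lambda\ge 1/C$, it is**

$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{\lambda CNT}+\big(\lambda T^2/C\big)^{1/3}\Big\}\Big).$$

**Thus at long horizons the regret does not depend on the library size, and it decreases as the cache grows. In that range the best previous bound is larger by a factor of $CN^{1/3}$. We also obtain matching bounds for any number of requests per slot. The upper bounds are attained by an explicit, efficient policy.**

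***Index Terms*—Online learning, Online caching policies, Partial feedback, Switching costs**

## I. Introduction

Online learning gives caching policies whose guarantees need no model of the requests. When the cache sees every request, $O(\sqrt T)$ regret against the best static configuration is achievable [2], [13]. This remains true when downloads are charged [12].

Liu and Zhang [10] pointed out that many caches, such as those behind DNS redirection, see only their own hits. For this partial-feedback regime they proposed FTPL with Geometric Resampling, stated an $O(CN\sqrt T)$ regret bound, and asked for an efficient, near-optimal policy. Their model makes downloads free, and their policy redraws the whole cache in every slot. A real cache pays for downloads. Under partial feedback this matters twice, because a download is also the only way to learn anything about an uncached file. Blasco and Gündüz [3] studied this tension for stationary requests.

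For arbitrary requests, the closest results concern bandits. With free switching, sparse rewards remove the polynomial dependence on the number of arms from the leading regret term [4], [8]. With switching costs and a single play, the regret is $\tilde\Theta(N^{1/3}T^{2/3})$ [1], [6], and the exact logarithmic factor is now known [9]. For $C$ plays, Dong and Tan [7] obtain $\tilde O((\lambda N)^{1/3}(CT)^{2/3}+NC)$. To our knowledge this is the best published guarantee that applies to our problem. Finally, $\sqrt T$ regret survives switching costs in some models where two actions can be compared directly [5], [14]. These results leave the following question open: *what is the optimal regret of a cache that sees only its hits and pays for its downloads?*

### A. Contributions

- We propose a policy called FTRL+SB (Follow-The-Regularized-Leader with Steered Batches) and bound its regret for every request sequence (Theorem 1).
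- We prove a lower bound that matches up to logarithmic factors at every horizon (Theorem 2).
- The policy reacts to hits inside each batch, and the extra hits pay for the variance of its estimates. This steering principle is due to Cesa-Bianchi et al. [5]; see also [14]. The optimal dependence on $C$ and $N$ needs three further ingredients: steering by random eviction, a comparison with imaginary larger caches (Lemma 4), and a filter on the library. The $T^{2/3}$ lower bound uses the multi-scale random walk of Dekel et al. [6].

## II. System Model

A server stores $N$ files of equal size, and the cache holds at most $C\le N/2$ of them. The requests in slot $t$ form a vector $x(t)\in\{0,1\}^N$ with $\|x(t)\|_1\le K$, where $1\le K\le N$. The model of [10] is the case $K=1$. The sequence is arbitrary but fixed in advance.

Before slot $t$, the policy picks a configuration $y(t)\in\mathcal Y=\{y\in\{0,1\}^N:\|y\|_1\le C\}$. It then observes only $(x_i(t)y_i(t))_{i\le N}$. With $y(0)=0$, the number of downloads is $D=\sum_{t,i}(y_i(t)-y_i(t-1))_+$. We define

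$$\text{Regret}(T)=\max_{y\in\mathcal Y}\sum_{t=1}^T\langle y,x(t)\rangle-\mathbf E\Big[\sum_{t=1}^T\langle y(t),x(t)\rangle-\lambda D\Big].$$

The parameters $N,C,K,T,\lambda$ are known to the policy. Put

$$\beta=\min\{1,K/C\},\qquad R=\sqrt{\lambda CNT}+(\lambda\beta KT^2)^{1/3}.$$

A cache collects at most $\beta C$ hits per slot. We assume $\lambda\ge\beta$, which covers every $\lambda\ge1$. All implied constants are absolute.

## III. Overview of our caching policy

If $R>\beta CT$, the policy leaves the cache empty and has regret at most $\beta CT$. Assume therefore that $R\le\beta CT$. Together with $R^2\ge\lambda CNT$, this gives

$$R\ge\max\{N,\lambda N\},\qquad R^2\ge KT,\qquad \lambda CT/R\ge1. \tag{1}$$

Let $L=\lceil3\log_2(2NT)\rceil\ge6$. We first describe a *core* policy for a library of $k$ files, where $4C\le k\le2N$. Its parameters are

$$w=10^4LR/k,\qquad \tau_0=\lceil\lambda T/R\rceil,\qquad \tau_1=\lceil\lambda CT/R\rceil .$$

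Since $\tau_1\le2\lambda CT/R\le2R/N\le 4R/k$, we have

$$w\ge2500L\tau_1\ge2500L\tau_0. \tag{2}$$

### A. Preliminary: FTRL with a logarithmic barrier

We use a two-sided version of the logarithmic barrier (see, e.g., [15]). Let

$$F(u)=\max_{0<p<1}\{up+w\ln(p(1-p))\},\qquad f=F'.$$

Then $p=f(u)$ solves $u/w=1/(1-p)-1/p$. For scores $\theta\in\mathbb R^k$ and a capacity $0<c<k$, Lagrangian duality gives

$$\Phi_c(\theta):=\max_{\sum_i p_i=c}\Big\{\langle p,\theta\rangle+w\sum_i\ln(p_i(1-p_i))\Big\}=\min_\mu\Big\{c\mu+\sum_iF(\theta_i-\mu)\Big\}. \tag{3}$$

The maximizer is $p_i^c(\theta)=f(\theta_i-\mu)$, where $\mu$ is the minimizer. It does not change when a constant is added to all scores.

To *sample from* a vector $p\in[0,1]^k$ with integer sum means to draw a set of exactly that size which contains each file $i$ with probability $p_i$. Systematic sampling [11] does this in linear time.

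### B. Steered Batches (SB)

The core starts with $\theta=0$ and works in batches. At the start of a batch it computes

$$p=p^C(\theta),\qquad v_i=p_i(1-p_i),\qquad V=\sum_iv_i .$$

Roughly, $V$ is the number of cache positions that are still undecided. The batch is *narrow* if $V<3$, and *wide* otherwise. Narrow batches are short, since resampling the cache is then cheap. Wide batches are long, but they can compare undecided files side by side.

Each batch returns a vector $\xi$, which is added to $\theta$. Unless stated otherwise, $\xi=0$. Number the slots of the batch $1,\dots,\tau$. Let $X_i(t)$ be the number of requests for file $i$ in the first $t$ of them, and let $X_i=X_i(\tau)$.

**Algorithm 1 (narrow batch, $\tau=\tau_0$).** Sample $S$ from $p$. Take one of the following two actions, each with probability $1/2$.

- *Learn.* Cache $S$ throughout. Return $\xi_i=2X_i\mathbf I\{i\in S\}/p_i$.
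- *Steer.*
  1. Independently sample $S'$ from $p$, and $U$ uniformly from $\{1,\dots,\tau\}$.
  2. Give the files of $S\setminus S'$ distinct *partners* in $S'$, by a uniformly random injection.
  3. Declare each $j\in S\setminus S'$ *sticky* with probability $64\tau(1-p_j)/w$.
  4. Cache $S$ in slots $t\le U$. In slots $t>U$ cache $S'$, except that a sticky file $j$ stays in place of its partner while $t-X_j(t-1)\le U$.

Thus each hit postpones the eviction of a sticky file by one slot. The quantity $t-X_j(t-1)$ never decreases, so the rule uses only observed hits.

**Algorithm 2 (wide batch, $\tau=\tau_1$).**

1. Partition the files into an even number $2q\ge2$ of groups $g$, each with $V_g=\sum_{i\in g}v_i\in[5/4,5]$. To do so, close a group as soon as its mass reaches $5/4$. Add the leftover files to the last group, and merge two groups if the count is odd. This works because $v_i\le1/4$ and $V\ge3$.
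2. Independently in each group, *mark* one file $J_g$, choosing $i$ with probability $\omega_i=v_i/V_g$. Set
$$\tilde p_{J_g}=\tfrac12,\qquad \tilde p_i=p_i+\big(p_{J_g}-\tfrac12\big)\frac{v_i}{V_g-v_{J_g}}\quad(i\in g\setminus\{J_g\}).$$
3. Pair the groups by a uniformly random perfect matching. Form $S$ by taking one marked file from each pair, by a fair coin, and sampling the unmarked files from $\tilde p$.
4. Take one of the following three actions.
   - *Compensate* (probability $1/2$). Discard $S$. Cache a sample from $2p-\bar p$ throughout, where $\bar p$ is the mean of $\tilde p$ over the marks.
   - *Learn* (probability $1/4$). Cache $S$ throughout. Let $J$ be a uniformly random marked file of $S$. For each unmarked $i\in S$ return $\xi_i=4(X_i-X_J)/(\tilde p_iu_i)$. Here $u_i=1$ if $i$ is in the group of $J$, and $u_i=1-\omega_i$ otherwise.
   - *Steer* (probability $1/4$). Start from $S$ and draw $U$ uniformly from $\{1,\dots,\tau\}$. Once a marked file of $S$ has had $U$ slots without a request, replace it by the other marked file of its pair for the rest of the batch.

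These steps are feasible. Step 2 preserves the sum over each group, so the unmarked files have total mass $C-q$. Unmarked files satisfy $|\tilde p_i-p_i|\le v_i/2$, so $p_i/2\le\tilde p_i\le1$. Finally $|\bar p_i-p_i|\le\omega_i/2+v_i/2\le v_i$, so $2p-\bar p\in[0,1]^k$.

### C. Filtering the library

The full policy runs the core only on files that are popular enough to matter.

**Algorithm 3 (FTRL+SB).** Let $\rho=C/R$ and $h_j=32L\cdot2^j$.

1. Independently with probability $N/R$, a slot is a *probe slot*. In it the core is paused and a uniformly random set of $C$ files is cached. Let $\hat n_i(t)$ count the hits of file $i$ in probe slots up to time $t$.
2. Slot $t$ belongs to *epoch* $j$, where $j\ge 0$ is the largest index such that $h_j$ is at most the $C$-th largest entry of $\hat n(t-1)$. If there is no such index, $j=0$.
3. In epoch $j$, run a fresh core on $k_j=\max\{4C,\min\{N,\lfloor64\rho KT/h_j\rfloor\}\}$ labels.
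4. Within epoch $j$, file $i$ is *admitted* as soon as $\hat n_i(t-1)\ge h_j/16$. It then receives a free label, if one remains. A label without a file is an empty cache position and receives no requests.

## IV. Performance guarantees of FTRL+SB

**Theorem 1** *For every request sequence, FTRL+SB satisfies*

$$\text{Regret}(T)=O\Big(\min\Big\{\beta CT,\ \Big[\sqrt{\lambda CNT}+(\lambda\beta KT^2)^{1/3}\Big]\log^3(2NT)\Big\}\Big).$$

**Theorem 2** *For every randomized policy there is a request sequence on which*

$$\text{Regret}(T)=\Omega\Big(\min\Big\{\beta CT,\ \sqrt{\lambda CNT}+\frac{(\lambda\beta KT^2)^{1/3}}{\log^{2/3}(2T)}\Big\}\Big).$$

Theorem 1 is proved in Section V, and Theorem 2 in the Appendix. For $K=1$ they give three regimes.

| Horizon | Minimax regret, up to logarithmic factors |
|---|---|
| $T\le\lambda CN$ | $T$ |
| $\lambda CN\le T\le\lambda C^5N^3$ | $\sqrt{\lambda CNT}$ |
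| $T\ge\lambda C^5N^3$ | $(\lambda T^2/C)^{1/3}$ |

In particular, for a large cache the $T^{2/3}$ term typical of switching costs appears only at enormous horizons.

**Running time.** A batch takes $O(N)$ arithmetic operations, plus the solution of one monotone scalar equation for $\mu$. This includes computing $\bar p$, which needs one sum per group. Each slot takes at most $O(N)$ further operations.

**Remark 1** *For $K=N$, Theorem 1 also covers rewards in $[0,1]$, by rounding each reward to a random bit. For that setting, [7, Theorem 2] states a lower bound of order $(\lambda NC)^{1/3}T^{2/3}/\log T$. Taking $\lambda=1$, $N=3C$ and $T=C^{10}$ in Theorem 1 shows that this statement cannot hold with a constant independent of $C$.*

## V. Analysis

We first analyze the core on a fixed sequence of $T$ slots, padding its last batch with empty slots. We then account for the filter.

**Lemma 1** *Let $p=f(u)$, $p'=f(u+s)$ and $v=p(1-p)$.*

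*(a) If $v|s|\le w/2$, then $F(u+s)\le F(u)+ps+4v^2s^2/w$.*

*(b) If $s\ge0$, then $p'-p\le vs/w$.*

*(c) If $s\ge2w/p$, then $p'-p\ge(1-p)^2/2$.*

**Proof** We have $f'=[p^{-2}+(1-p)^{-2}]^{-1}/w\le2v^2/w$. Hence $1/v=1/p+1/(1-p)$ is a $(1/w)$-Lipschitz function of $u$. Under the condition of (a), $v$ at most doubles between $u$ and $u+s$. So $F''\le8v^2/w$ there, and Taylor's theorem gives (a).

For the other two parts we use

$$\frac sw=\Big(\frac1p-\frac1{p'}\Big)+\Big(\frac1{1-p'}-\frac1{1-p}\Big).$$

For $s\ge0$ the right side is at least $(p'-p)/v$, which is (b). Under the condition of (c), the second bracket is at least $1$. Then $1-p'\le(1-p)/(2-p)$, which gives (c). ∎

For a given batch, let $\mathbf E_b$ denote expectation given the history before it. Put

$$\sigma=\frac4w\sum_iv_i^2\xi_i^2,\qquad a_i=p_i(1-p_i)^2,\qquad \kappa=\frac{16}w(1+2\beta\tau_0).$$

The quantity $\sigma$ is the cost of estimation noise. The next lemma shows that steering earns this cost back twice.

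**Lemma 2** *In every batch, $v_i|\xi_i|\le w/2$ for all $i$, and $\mathbf E_b[\xi]=X-\bar X\mathbf 1$ for a scalar $\bar X$. Moreover,*

$$\mathbf E_b[\text{hits}]\ge\langle p,X\rangle+2\mathbf E_b[\sigma]-\begin{cases}\kappa\langle a,X\rangle&\text{in a narrow batch,}\\ \beta C/16&\text{in a wide batch.}\end{cases}$$

**Proof** *Narrow batch.* Here $\mathbf E_b[\xi]=X$ and $v_i\xi_i\le2\tau\le w/2$. Also $\mathbf E_b[\sigma]=\frac8w\sum_ia_iX_i^2$. Without sticky files, every slot has marginals $p$, which gives $\langle p,X\rangle$ expected hits.

When the batch steers, file $j$ is sticky with probability $64\tau a_j/w$. A sticky file displaces its partner in slot $t$ exactly when $t-X_j(t-1)\le U\le t-1$. This has probability $X_j(t-1)/\tau$. The expected gain from $j$ is therefore

$$\frac1\tau\sum_tX_j(t-1)x_j(t)=\frac{X_j^2-X_j}{2\tau}.$$

The partner is uniform on $S'$, so it is requested in a given slot with probability at most $\beta$. It is displaced for at most $X_j$ slots in expectation. The net expected gain from sticky files is thus at least

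$$\frac12\sum_j\frac{64\tau a_j}{w}\Big(\frac{X_j^2-X_j}{2\tau}-\beta X_j\Big)=2\mathbf E_b[\sigma]-\kappa\langle a,X\rangle .$$

*Wide batch.* The reference file $J$ equals $j$ with probability $\omega_j/(2q)$. Put

$$\bar X=\frac1{2q}\sum_j\omega_jX_j,\qquad Q=\sum_i\omega_i(X_i-\bar X)^2 .$$

Given $J$, a file $i\ne J$ is unmarked with probability $u_i\ge4/5$. Given the marks, an unmarked file lies in $S$ with probability $\tilde p_i\ge p_i/2$. The batch learns with probability $1/4$. Hence, for every $i$,

$$\mathbf E_b[\xi_i\mid J]=X_i-X_J,\qquad v_i|\xi_i|\le10\tau\le w/2,\qquad \mathbf E_b[v_i^2\xi_i^2\mid J]\le10v_i(X_i-X_J)^2 .$$

We have $v_i\le5\omega_i$ and $\sum_i\omega_i\mathbf E_b(X_i-X_J)^2=2Q$. It follows that $\mathbf E_b[\sigma]\le400Q/w$.

Without replacements, the marginals are $\frac12(2p-\bar p)+\frac12\bar p=p$. Now consider a marked pair $\{i,j\}$ in a steering batch. If $i$ starts in the cache, it has been replaced by slot $t$ with probability $(t-1-X_i(t-1))/\tau$. Averaging over the fair coin, the expected gain from the pair is

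$$\frac1{2\tau}\sum_t\big(X_j(t-1)-X_i(t-1)\big)\big(x_j(t)-x_i(t)\big)=\frac{(X_j-X_i)^2-\sum_t(x_j(t)-x_i(t))^2}{4\tau}.$$

There are $q\le C$ disjoint pairs, so the subtracted sums total at most $\beta C\tau$. The variables $Z_g=X_{J_g}$ are independent, so

$$\sum_{g<g'}\mathbf E_b(Z_g-Z_{g'})^2=(2q-1)\sum_g\operatorname{Var}Z_g+2q\sum_g(\mathbf E_bZ_g-\bar X)^2\ge(2q-1)Q .$$

Two given groups are paired with probability $1/(2q-1)$, and the batch steers with probability $1/4$. The expected gain is therefore at least $Q/(16\tau)-\beta C/16$. By (2), $Q/(16\tau)\ge800Q/w\ge2\mathbf E_b[\sigma]$. ∎

**Lemma 3** *On every sequence, the core satisfies $\lambda\mathbf E[D]\le25R$.*

**Proof** By (1) there are at most $2R/(\lambda C)$ wide batches and at most $2R/\lambda$ narrow batches. The first load needs at most $C$ downloads. To each wide batch we charge $3C$ downloads, which cover its load, its replacements and the load of the next batch.

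In a narrow steering batch, we may assume that displaced partners are restored at the end, since this only adds downloads. After its initial load, such a batch makes at most $2|S\setminus S'|$ downloads, which has mean $2V$.

It remains to count the load of a narrow batch that follows a narrow batch. The earlier batch ends with a set $S''$ that has marginals $p$. Its $\xi$ is nonnegative and vanishes outside $S''$. So $\mu$ does not decrease, and the new marginal of each $i\notin S''$ is at most $p_i$. The load thus has mean at most $\sum_ip_i(1-p_i)=V$.

Each narrow batch is charged at most $3V\le9$ downloads in expectation. The total cost is at most $\lambda C+6R+18R\le25R$. ∎

Let $n$ be the vector of total request counts. Let $\mathrm{OPT}$ be the sum of its $C$ largest entries, and let $\Lambda$ be its $C$-th largest entry. Indexing batches by $b$, define

$$G=\mathbf E\sum_b\langle p_b,X_b\rangle,\qquad \Sigma=\mathbf E\sum_b\sigma_b,\qquad H=\mathbf E\sum_{b\text{ narrow}}\langle a_b,X_b\rangle,$$

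$$B=1+wk\ln(4k^2T),\qquad \Delta=G+\Sigma+B-\mathrm{OPT}.$$

By Lemma 2, narrow batches cost $\kappa H$. The next lemma is the key step. It says that $H$ is roughly the request count of a *single* file at the cache boundary, apart from terms that the policy's own gains will cancel.

**Lemma 4** *We have $\Delta\ge0$ and $H\le24KT/k+48(\Sigma+B)+24L(2\Delta+\Lambda)$.*

**Proof** Put $\hat X_b=\xi_b+\bar X_b\mathbf 1$ and $\hat\theta=\sum_b\hat X_b$. Then $\mathbf E_b[\hat X_b]=X_b$ and $\mathbf E[\hat\theta]=n$. Replacing $\xi_b$ by $\hat X_b$ changes none of the vectors $p^c$.

*Step 1: bounds on the potential.* In (3), keep the old $\mu$ and apply Lemma 1(a). Together with $\Phi_C(\theta+s\mathbf 1)=\Phi_C(\theta)+Cs$, this shows that adding $\hat X_b$ raises $\Phi_C$ by at most $\langle p_b,\hat X_b\rangle+\sigma_b$. Since $\Phi_C(0)\le0$,

$$\mathbf E\,\Phi_C(\hat\theta)\le G+\Sigma. \tag{4}$$

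Let $z\in[0,1]^k$ have sum $c\in[1/2,C]$. Mix $z$ with the vector $(c/k)\mathbf 1$, giving the latter weight $1/(kT)$. Every coordinate $z'$ of the mixture satisfies $z'(1-z')\ge1/(4k^2T)$. So (3) gives $\mathbf E\,\Phi_c(\hat\theta)\ge\langle z,n\rangle-B$.

Apply this to the best configuration, and then to the same configuration with its least requested file halved:

$$\mathbf E\,\Phi_C(\hat\theta)\ge\mathrm{OPT}-B,\qquad \mathbf E\,\Phi_{C-1/2}(\hat\theta)\ge\mathrm{OPT}-\Lambda/2-B. \tag{5}$$

In particular, $\Delta\ge0$.

*Step 2: larger caches gain little.* Let $1\le r\le k/2$. By (3), $\Phi_c$ is concave in $c$, so $\Phi_{C+r}\le\Phi_C+2r(\Phi_C-\Phi_{C-1/2})$. With (4) and (5),

$$\mathbf E\,\Phi_{C+r}(\hat\theta)\le G+\Sigma+r(2\Delta+\Lambda).$$

Let $p_b^{C+r}$ be the marginals that a cache of capacity $C+r$ would compute from the scores of batch $b$. By convexity in $\theta$, adding $\hat X_b$ raises $\Phi_{C+r}$ by at least $\langle p_b^{C+r},\hat X_b\rangle$. Also $\Phi_{C+r}(0)\ge-B$, because $1\le C+r\le3k/4$. Therefore

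$$\mathbf E\sum_b\langle p_b^{C+r}-p_b,X_b\rangle\le\Sigma+B+r(2\Delta+\Lambda). \tag{6}$$

A larger capacity lowers $\mu$, so $p_b^{C+r}\ge p_b$ and every term in (6) is nonnegative.

*Step 3: larger caches dominate $a$.* Consider a narrow batch. Suppose that raising the capacity by $r$ lowers $\mu$ by $s$. Lemma 1(b) gives $r\le Vs/w$, so $s\ge rw/3$.

If $p_i\ge24/k$, choose a power of two $r\in[6/p_i,12/p_i)$. Then $r\le k/2$ and $s\ge2w/p_i$. Lemma 1(c) gives $(p_i^{C+r}-p_i)/r\ge a_i/24$. If $p_i<24/k$, then $a_i<24/k$. In both cases,

$$a_i\le\frac{24}k+24\sum_r\frac{p_i^{C+r}-p_i}{r},$$

where $r$ ranges over the at most $L$ powers of two in $[1,k/2]$. Multiply by $X_i$, sum over files and narrow batches, and apply (6). Since $\sum_r1/r\le2$, the lemma follows. ∎

**Lemma 5** *If $k\Lambda\le320KT$, then the core satisfies $\mathrm{OPT}-\mathbf E[\text{hits}]=O(L^2R)$.*

**Proof** There are at most $2R/(\lambda C)$ wide batches, and $\beta\le\lambda$. So Lemma 2 gives

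$$\mathrm{OPT}-\mathbf E[\text{hits}]\le\mathrm{OPT}-G-2\Sigma+\kappa H+R=B-\Delta-\Sigma+\kappa H+R .$$

By (2), $48L\kappa\le1$. When we insert Lemma 4, the terms in $\Delta$ and $\Sigma$ therefore have a nonpositive sum. What remains is at most $2B+R+O(\kappa LKT/k)$.

We have $B=O(L^2R)$. Finally, $\tau_0\le1+\lambda T/R$, (1) and $R^3\ge\lambda\beta KT^2$ give

$$\frac{\kappa LKT}{k}=O\Big(\frac{KT}{R}+\frac{\lambda\beta KT^2}{R^2}\Big)=O(R).\qquad∎$$

**Proof of Theorem 1** Condition on the probe slots and their contents. This fixes the epochs, the labels and the sequence that each core receives. So Lemmas 3 and 5 apply to each core, once its sequence is padded to length $T$. There are at most $L$ epochs.

*Downloads.* A probe slot adds at most $2C$ downloads. The expected cost of these is at most $2\lambda CNT/R\le2R$. Assigning labels adds at most $k_j\le2N$ downloads per epoch. With Lemma 3 and (1), the total expected download cost is $O(LR)$.

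*Accuracy of the probes.* Let $n_i(t)$ be the true number of requests for $i$ up to time $t$. Then $\hat n_i(t)$ is binomial with mean $z=\rho n_i(t)$. A binomial variable $Z$ with mean $z$ satisfies $\mathbf E\,2^Z\le e^z$ and $\mathbf E\,2^{-Z}\le e^{-z/2}$. By Markov's inequality and a union bound,

$$\rho n_i(t)/2-L\le\hat n_i(t)\le2\rho n_i(t)+L\quad\text{for all }i,t, \tag{7}$$

except with probability $2NT\cdot2^{-L}\le1/(NT)$. The exceptional event costs at most one hit in expectation. From now on assume (7).

*Lemma 5 applies.* A file admitted in epoch $j$ has at least $h_j/(64\rho)$ requests. So at most $k_j$ files are admitted, and each gets a label. At the end of the epoch, the $C$-th largest probe count is at most $2h_j$. Hence the sequence of this core has $\Lambda\le\min\{5h_j/\rho,\ KT/C\}$. This gives $k_j\Lambda\le320KT$.

*The filter loses little.* Let $\operatorname{top}(\cdot)$ be the sum of the $C$ largest entries of a vector. It is monotone and subadditive. Let $n^-$ and $n^+$ be the true counts just before epoch $j$ and at its end. Let $n^{\rm core}$ count the requests passed to its core, and let $n^{\rm probe}$ count the requests in its probe slots.

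By (7), a file that is not yet admitted in slot $t$ has $n_i(t)\le h_j/(4\rho)$. Thus, coordinatewise,

$$n^+\le\max\{n^-,\,h_j/(4\rho)\}+n^{\rm core}+n^{\rm probe}.$$

For $j\ge1$, at least $C$ entries of $n^-$ are at least $(h_j-L)/(2\rho)\ge h_j/(4\rho)$. So the first term has the same top as $n^-$. For $j=0$, its top is $Ch_0/(4\rho)=8LR$. Summing over the epochs,

$$\operatorname{top}(n(T))\le8LR+\sum_j\operatorname{top}(n^{\rm core}_j)+\beta C\cdot\#\{\text{probe slots}\}.$$

The last term has mean $\beta CNT/R\le R$. By Lemma 5, the core of epoch $j$ collects at least $\operatorname{top}(n_j^{\rm core})-O(L^2R)$ hits in expectation. The regret is therefore $O(L^3R)$.

The policy can use the empty cache whenever this bound exceeds $\beta CT$, which gives the stated minimum. ∎

## VI. Conclusion

We determined, up to logarithmic factors, the minimax regret of a cache that sees only its hits and pays for its downloads. The regret has two sources. Searching the library costs $\sqrt{\lambda CNT}$. Deciding the last cache position costs $(\lambda T^2/C)^{1/3}$ when there is one request per slot. We did not optimize the constants or test the policy on traces. The exact logarithmic factors, prices $\lambda<\beta$, and requests that react to the cache are not covered here.

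## Appendix: Proof of Theorem 2

Fix a policy whose regret is at most $\bar R$ on every sequence. Its expected regret on any random sequence is then also at most $\bar R$.

### A. Block sequences

Cut time into $T'=\lfloor T/d\rfloor$ blocks of length $d\le T$, so that $T'd\ge T/2$. Leave the remaining slots empty. Split the files into $K$ *lanes*.

In block $s$, each lane *activates* at most one of its files. It activates file $i$ with probability $\pi_{s,i}$, and these probabilities sum to at most $1/2$ in each lane. Given the probabilities, all lanes and blocks are independent. An active file is requested in every slot of its block.

The policy *tests* a file when it first holds it within a block. The test outcomes determine all of its feedback. Order the tests in time, breaking ties by index, and condition on the probabilities and the earlier outcomes. If the active file of a lane has been found, further tests in that lane fail. Otherwise a test of file $i$ succeeds with probability

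$$\pi_{s,i}/(1-\zeta)\le2\pi_{s,i}, \tag{8}$$

where $\zeta$ is the total probability of the files already tested in that lane and block.

Let $S_s$ be the configuration in the first slot of block $s$. Every later test in the block requires a download. So if all probabilities are at most $\pi_{\max}$,

$$\mathbf E[\text{hits}]\le d\,\mathbf E\sum_s\sum_{i\in S_s}\pi_{s,i}+2d\pi_{\max}\mathbf E[D]. \tag{9}$$

### B. The cost of searching the library

Put $M=\min\{\beta CT,\sqrt{\lambda CNT}\}$, $d=\lceil M/C\rceil$, $\alpha=M/(4T)$ and $\pi_{s,i}=\alpha/N$. Use lanes of at most $2N/K$ files. Since $\alpha\le K/4$, each lane has total probability at most $1/2$.

Let $Z$ be the number of activations. Then $\mathbf E[Z]=T'\alpha\le C/4$. Also $d\alpha\le\lambda N/4+\beta C/4\le\lambda N/2$. By (9) and $C\le N/2$,

$$\mathbf E[\text{hits}-\lambda D]\le d\,\mathbf E[Z]/2 .$$

The best static cache collects at least $d\min\{C,Z\}$ hits. For integers $Z\ge0$ we have $\min\{C,Z\}\ge Z-Z(Z-1)/(2C)$. Since $Z$ is a sum of independent indicators, $\mathbf E[Z(Z-1)]\le(\mathbf E Z)^2$. So the best static cache collects at least $\frac78d\,\mathbf E[Z]$ hits in expectation. Hence

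$$\bar R\ge\tfrac38\,dT'\alpha\ge3M/64 . \tag{10}$$

If $T<\lambda N/\beta$, then $(\lambda\beta KT^2)^{1/3}\le\sqrt{\lambda CNT}$, and (10) proves the theorem. From now on assume $T\ge\lambda N/\beta$.

### C. The cost of deciding the last position

*Construction.* Let $d=\lceil\lambda\rceil\le2\lambda/\beta$, $\gamma=\beta/16$ and $\ell=\lfloor\log_2T'\rfloor+1$. Only $\max\{2C,K\}$ files are ever requested, and each lane has at most $3/\beta$ of them. Of these files, $C-1$ are *heavy* and the other $m$ are *candidates*. Note that $2\le m\le N$ and $m\beta\ge K/2$. Put

$$\epsilon=\tfrac18\big(\lambda m/(\beta\ell^2T)\big)^{1/3}\le\tfrac18 .$$

Let $\operatorname{par}(s)$ be $s$ with its lowest nonzero binary digit cleared. Let $W_0=0$, and let $W_s$ be $W_{\operatorname{par}(s)}$ plus an independent centered Gaussian of variance $1/(512\ell)$. We use two facts from [6, Lemma 2]:

- Each $W_s$ is a sum of at most $\ell$ increments. By Chebyshev's inequality, $\Pr\{|W_s|>1/8\}\le1/8$.
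- For each $s'$, at most $\ell$ indices $s$ satisfy $\operatorname{par}(s)<s'\le s$.

Let $\chi$ be a candidate or the symbol $0$. Under the law $P_\chi$, heavy files have $\pi_{s,i}=2\gamma$, and candidates have

$$\pi_{s,i}=\gamma\operatorname{clip}\big(\tfrac12+W_s+\epsilon\mathbf I\{i=\chi\}\big),$$

where clip is the projection onto $[1/4,3/4]$. Each lane has total probability at most $3/8$.

*Regret.* Define a *primary* candidate $A_s$, starting from $A_0=\text{none}$. Keep $A_s=A_{s-1}$ if $A_{s-1}\in S_s$ or if $S_s$ contains no candidate. Otherwise let $A_s$ be the first candidate in $S_s$. A file must be downloaded before it first becomes primary, and again before it regains that role. So the primary changes at most $D$ times.

Let $e_s$ be the number of non-primary candidates in $S_s$. Then $S_s$ contains at most $C-1-e_s$ heavy files. Compare the policy with the cache that holds all heavy files and $\chi$, or any fixed candidate if $\chi=0$. Since $2d\pi_{\max}=4d\gamma\le\lambda/2$, (9) gives

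$$\bar R\ge\mathbf E_0\Big[\frac\lambda2D+d\gamma\sum_se_s\Big],\qquad \bar R\ge d\gamma\epsilon\sum_sP_i\big(A_s\ne i,\ |W_s|\le\tfrac18\big) \tag{11}$$

for every candidate $i$.

*Information.* We bound the divergences $\mathrm{KL}(P_0\|P_i)$ of an enlarged transcript. It begins with the policy's random seed. In block $s$ it reveals, in this order:

1. the value $Y_s=W_s+\epsilon\mathbf I\{A_s=\chi\}$, where $Y_0=0$;
2. tests of all heavy files and of the primary;
3. the policy's tests of the other candidates.

We apply the chain rule to these three parts.

Given the past, $Y_s$ is Gaussian with variance $1/(512\ell)$. Its means under $P_0$ and $P_i$ differ by $\epsilon|\mathbf I\{A_s=i\}-\mathbf I\{A_{\operatorname{par}(s)}=i\}|$. A change of primary affects at most two candidates $i$ and at most $\ell$ blocks $s$. Summed over $i$, part 1 contributes at most $512\ell^2\epsilon^2\mathbf E_0[D]$.

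Given $Y_s$, the heavy files and the primary have the same probabilities under every $\chi$. So part 2 contributes nothing.

Part 3 has at most $D+\sum_se_s$ tests. Consider a test of candidate $j$ in a lane whose active file has not been found. By (8), its success probability lies in $[\gamma/4,3\gamma/2]$ under every $\chi$. Given the transcript so far, passing from $P_0$ to $P_i$ changes this probability by at most:

- $6\gamma\epsilon$, if $i\in\{j,A_s\}$, since $\pi_{s,j}$ moves by at most $\gamma\epsilon$ and $\zeta$ by at most $\epsilon$;
- $4\gamma^2\epsilon$, if $i$ is one of the at most $1/\gamma$ other candidates in the lane, since only $\zeta$ moves, by at most $\gamma\epsilon$;
- $0$, otherwise.

In this range, Bernoulli laws whose means differ by $\delta$ have divergence at most $8\delta^2/\gamma$. Summed over $i$, each test therefore contributes at most $600\gamma\epsilon^2$.

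By (11), $\mathbf E_0[D]\le2\bar R/\lambda$ and $\gamma\,\mathbf E_0\sum_se_s\le\bar R/\lambda$. Altogether,

$$\sum_i\mathrm{KL}(P_0\|P_i)\le2000\,\ell^2\epsilon^2\bar R/\lambda . \tag{12}$$

*Conclusion.* If the right side of (12) exceeds $m/8$, then $\bar R\ge\lambda m/(16000\ell^2\epsilon^2)$. Otherwise, Pinsker's inequality and concavity of the square root give, for every $s$,

$$\frac1m\sum_iP_i(A_s=i)\le\frac1m+\frac14\le\frac34 .$$

Averaging the second inequality of (11) over $i$ then gives $\bar R\ge d\gamma\epsilon T'/8\ge\beta T\epsilon/256$.

By the choice of $\epsilon$, both cases give

$$\bar R=\Omega\big((\lambda m\beta^2T^2/\ell^2)^{1/3}\big)=\Omega\big((\lambda\beta KT^2/\ell^2)^{1/3}\big).$$

Together with (10), this proves Theorem 2. ∎
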